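# A Doubly Logarithmic Aggregation Error Bound for Almost Every Branching System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang, He and Goh proved that, under four assumptions on a partition, aggregation changes a quality function by at most $\delta/(1-\alpha)$. Here $\delta$ is the reward span and $\alpha$ is the discount rate. We show that the factor $1/(1-\alpha)$ is needed only for exceptional systems. Fix an abstract system with $n$ states per block, in which every nonterminal state averages over at least $b\ge2$ methods, and fix arbitrary rewards. As $n\to\infty$, all but a vanishing fraction of the concrete systems satisfying the four assumptions have error at most $\delta(\log_b\ln n+15)$, for all $\alpha<1$ at once. The leading term is optimal. A second bound needs none of the four assumptions. It requires branching, successors drawn at random inside their blocks, and blocks that are large in relation to the horizon and the size of the system. Under these conditions it replaces one horizon factor of the simulation lemma by a doubly logarithmic term, and the horizon factor of Tsitsiklis and Van Roy by $1+o(1)$. All results concern averaging backups.

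**Keywords:** multiagent system, reinforcement learning, state aggregation, error bound, random graph.

## 1. Introduction

Agents that coordinate on shared tasks face a state space that grows exponentially with the number of fluents. They therefore merge states and methods into *blocks* and learn one quality for each combination of blocks. A system designer needs to know how far these aggregated qualities can lie from the concrete ones.

Chen, Yang, He and Goh [6] answered this question for a quality function that averages over the methods available at the next state. Under their assumptions A1–A4 the error is at most $\delta/(1-\alpha)$. Without A4 they obtain $(\delta+\alpha\Delta)/(1-\alpha)$, where $\Delta$ measures the effect of the violation. The horizon $1/(1-\alpha)$ also multiplies the standard bounds for general partitions [13, 14, 19], and it cannot be removed in the worst case [2, 15]. It can be traded for a mixing time [12, 18], which is of order $\ln n$ for random sparse systems [4, 7].

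In this paper we ask how large the error is for most systems. The partition, the rewards and the block into which each method leads are fixed arbitrarily. Only the position of each successor inside its block is random. We contribute to the earlier bounds in three respects.

1. Under A1–A4, with a fixed abstract system and at least $b\ge2$ methods at each nonterminal state, the horizon can be replaced by $\log_b\ln n+15$ with probability tending to 1. This holds for all discount rates simultaneously (Theorem 2).
2. For a given discount rate, branching and sufficiently large blocks give an explicit bound of the same kind without A1–A4 (Theorem 1).
3. The term $\log_b\ln n$ is attained (Proposition 3). In the same example, every bound of the form $\delta$ times a function of the transitions and $\alpha$ is at least of order $\delta\ln n$ (Proposition 4). Our bound is thus exponentially smaller than any that a mixing time alone can give.

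These are not worst-case statements. The bound of [6] is essentially tight in the worst case, and we need the rewards to be fixed before the successors are drawn. We prove nothing about backups that maximize over methods.

Section 2 sets up the model. Section 3 presents the two error bounds, and Section 4 proves the estimates behind them. Section 5 gives the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2. Modeling aggregated systems

### 2.1. The concrete system and its partition

There are finitely many states and finitely many *triplets*. A triplet $x=(S,S',M)$ has a tail $S$, a method $M$, a successor $\sigma(x)=S'$, a reward $R(x)$ and a weight $p(x)\ge0$.¹ Let $X(S)$ be the set of triplets with tail $S$. Their weights sum to at most 1, and $S$ is terminal if $X(S)$ is empty. For $0\le\alpha<1$, the quality function is defined by²

$$Q^*(x)=R(x)+\alpha V^*(\sigma(x)),\qquad V^*(S)=\sum_{x\in X(S)}p(x)Q^*(x).\tag{1}$$

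The *uniform weights* $p(x)=1/|X(S)|$ give Equation (9) of [6]. General weights describe any fixed policy in a stochastic environment, with one triplet for each outcome of a method.

States and methods are partitioned into blocks. Two triplets belong to the same *class* if their tails, their successors and their methods lie in the same respective blocks. We write $c(x)$ for the class of $x$, and $B(x)$ or $B(c)$ for the block containing the successor. The aggregated quality of [6] is

$$Q^*(c)=\operatorname*{Avg}_{x\in c}Q^*(x).$$

The *span* of a function on a set is its maximum minus its minimum. The reward span $\delta$ is the largest span of $R$ on a class. In this notation the assumptions of [6] read as follows.

**A1–A3.** Every state has exactly one triplet in each class that leaves its block. The weights are constant on each class, which is automatic for uniform weights.

**A4.** The map $\sigma$ sends each class $c$ bijectively onto $B(c)$.

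The *abstract system* is the directed multigraph whose vertices are the state blocks and whose edges are the classes.

### 2.2. Specifications and wirings

We call $\sigma$ the *wiring*. All other data, including the target blocks $B(x)$, form the *specification*. The span $\delta$ and the validity of A1–A3 depend only on the specification. For a given specification we consider two distributions.

- The *free ensemble* is uniform over all wirings with $\sigma(x)\in B(x)$.
- The *A4 ensemble* is uniform over the wirings that satisfy A4, when there are any. It consists of one independent uniform bijection for each class.

A probability in either ensemble is therefore a fraction of the concrete systems that share the specification.

### 2.3. The abstract solution and its residual

Let $\bar R(c)$ be the mean reward of class $c$. The *abstract solution* is defined by

$$\hat V(B)=\operatorname*{Avg}_{S\in B}\sum_{x\in X(S)}p(x)\big[R(x)+\alpha\hat V(B(x))\big],\qquad \hat Q(c)=\bar R(c)+\alpha\hat V(B(c)).$$

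Under A1–A3 with uniform weights, $\hat Q$ is the fixed point of the coarse-grained rule of [6] when each class is sampled uniformly. For $S\in B$, put

$$w(S)=\sum_{x\in X(S)}p(x)\big[R(x)+\alpha\hat V(B(x))\big]-\hat V(B),\qquad U(S)=V^*(S)-\hat V(B).$$

The *residual* $w$ does not depend on the wiring. It is *centered*, meaning that its average on every block is zero. Let $\omega$ be its largest span on a block.

Write $(Pf)(S)=\sum_{x\in X(S)}p(x)f(\sigma(x))$. Equation (1) gives

$$U=w+\alpha PU,\tag{2}$$

$$Q^*(x)-\hat Q(c)=R(x)-\bar R(c)+\alpha U(\sigma(x))\qquad(x\in c),\tag{3}$$

$$Q^*(c)-\hat Q(c)=\alpha\operatorname*{Avg}_{x\in c}U(\sigma(x)).\tag{4}$$

Under A1–A3 we have $w(S)=\sum_{x\in X(S)}p(x)[R(x)-\bar R(c(x))]$. Hence $w$ does not depend on $\alpha$, and $\omega\le\delta$. If A4 also holds, $P$ maps centered functions to centered functions. Then $U$ is centered, and (4) gives $Q^*(c)=\hat Q(c)$.

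## 3. Error bounds for almost every system

### 3.1. Objectives and basic assumption

Consider one block of $n$ states in which every method returns to its own tail. Pay $\delta$ at one state and nothing elsewhere. The error is then $(1-1/n)\delta/(1-\alpha)$, so a substantially better bound must exclude some wirings. Our objective is to exclude very few. We make the following assumption.

**Branching.** There is a number $b\ge2$ such that $p(x)\le1/b$ for every triplet.

For uniform weights, this says that every nonterminal state has at least $b$ triplets. Let every state block contain at least $n\ge2$ states. Let $N$ be the larger of the number of states and the number of classes, and put

$$H=\Big\lceil\frac1{1-\alpha}\Big\rceil,\qquad \ell=\lceil2\ln n\rceil,\qquad \tau=\lceil\log_b\ell\rceil\le\log_b\ln n+3.$$

### 3.2. General partitions

**Theorem 1.** *Fix $\alpha$ and a branching specification, and draw the wiring from either ensemble. With probability at least $1-NH^3\ell^{12}/n^2$, all of the following hold.*

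1. *$\|U\|_\infty\le(\tau+10)\omega$, and $|Q^*(x)-\hat Q(c(x))|\le\delta+(\tau+10)\omega$ for every $x$.*
2. *$|Q^*(c)-\hat Q(c)|\le11\omega/\sqrt\ell$ for every class with at least $n$ triplets.*
3. *$(1-44/\sqrt\ell)\,\|U\|_\infty\le\varepsilon$, where $\varepsilon$ is the largest span of $V^*$ on a block.*
4. *If A1–A3 hold, then $|Q^*(x)-Q^*(c(x))|\le(\tau+13)\delta$ for every $x$.*

**Proof.** Proposition 1 in Section 4 shows, with the stated probability, that $\|U\|_\infty\le(\tau+10)\omega$. It also bounds by $11\omega/\sqrt\ell$ the block averages of $U$, and the averages in (4) for classes with at least $n$ triplets. Statements 1 and 2 follow from (3) and (4).

On each block, $U$ and $V^*$ have the same span. Thus $\|U\|_\infty\le\varepsilon+11\omega/\sqrt\ell$. By (2), $\omega\le2\|w\|_\infty\le4\|U\|_\infty$, which gives statement 3.

Under A1–A3, every class has at least $n$ triplets and $\omega\le\delta$. Moreover $\ell\ge64$ whenever the probability bound is positive, by (8) below. Adding statements 1 and 2 gives statement 4. □

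For $m$ blocks of $n$ states each and at most $mn$ classes, the exceptional fraction is at most $mH^3\ell^{12}/n$. It is small once $n$ exceeds $mH^3$ by a sufficient logarithmic factor. We have not optimized this factor, and the guarantee is numerically useful only for very large blocks.

Statement 4 is the counterpart of both error bounds of [6]. It contains neither the horizon nor $\Delta$. Statement 3 should be compared with the bound $\varepsilon/(1-\alpha)$ of [14, 19].

To compare statement 1 with the simulation lemma, suppose that rewards lie in $[0,1]$ and that the weights at each state sum to 1. Suppose also that, within a block, mean rewards differ by at most $\delta'$ and the laws of the next block differ by at most $\eta$ in total variation. Then $\omega\le\delta'+\alpha\eta/(1-\alpha)$, and so

$$\|U\|_\infty\le(\tau+10)\Big(\delta'+\frac{\alpha\eta}{1-\alpha}\Big).$$

The simulation lemma has $1/(1-\alpha)$ in place of $\tau+10$.

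### 3.3. Partitions that satisfy A1–A4

Under the assumptions of [6], the restriction on the horizon can be removed.

**Theorem 2.** *Fix an abstract system in which every block has either no outgoing class or at least $b\ge2$ of them. For each $n$, take a specification for this system with $n$ states per block that satisfies A1–A3, with uniform weights and arbitrary rewards. Draw the wiring from the A4 ensemble. With probability tending to 1 as $n\to\infty$, at a rate that does not depend on the rewards,*

$$\sup_{0\le\alpha<1}\ \max_x\ |Q^*(x)-Q^*(c(x))|\ \le\ (\tau+12)\,\delta\ \le\ (\log_b\ln n+15)\,\delta.$$

**Proof.** Write $U_\alpha$ to show the dependence on $\alpha$. Put $H_0=\lceil\ln^2n\rceil$ and $\alpha_0=1-1/H_0$. Apply Theorem 1 at every multiple $\beta$ of $H_0^{-3}$ in $[0,\alpha_0]$. This grid contains $\alpha_0$. Since $N=O(n)$, outside an event of probability $O(H_0^6\ell^{12}/n)$ we have $\|U_\beta\|_\infty\le(\tau+10)\delta$ at every grid point.

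Because $w$ does not depend on the discount rate, (2) gives

$$U_\alpha-U_\beta=(\alpha-\beta)(I-\alpha P)^{-1}PU_\beta.\tag{5}$$

If $\alpha\le\alpha_0$, let $\beta$ be the nearest grid point. The right side of (5) then has norm at most $H_0^{-2}\|U_\beta\|_\infty$.

If $\alpha>\alpha_0$, let $\beta=\alpha_0$. The function $PU_\beta$ is centered. By Proposition 2 in Section 4, with probability tending to 1 the right side of (5) has norm at most $CH_0^{-1}\ln n\,\|U_\beta\|_\infty$ for all such $\alpha$.

Both bounds are at most $\delta$ for large $n$. Hence $\sup_\alpha\|U_\alpha\|_\infty\le(\tau+11)\delta$. The theorem follows from (3) and $Q^*(c)=\hat Q(c)$. □

## 4. Theoretical analysis of random wirings

This section proves the two propositions used above. We first state two published results.

**Theorem 3** (Hoeffding [11], Azuma [3]). *Let $D_1,\dots,D_m$ be martingale differences. Suppose that $D_i$ lies in an interval of length $d_i$ determined by the past, and that $\sum d_i^2\le v$ always. Then $\Pr(|\sum D_i|\ge z)\le2e^{-2z^2/v}$.*

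The lengths may depend on the past because, by Hoeffding's lemma, $\exp(\lambda\sum D_i-\lambda^2\sum d_i^2/8)$ is a supermartingale.

**Theorem 4** (Friedman [9]). *Let $\pi_1,\pi_2$ be independent uniform permutations of $\{1,\dots,n\}$. Form the 4-regular multigraph with edges $\{i,\pi_j(i)\}$. For every $\epsilon>0$, with probability tending to 1, its second largest adjacency eigenvalue is at most $2\sqrt3+\epsilon$.*

The first proposition is the core of the paper. After $\tau$ steps, the walk from a state is spread over so many paths that the residuals it collects cancel. The difficulty is that the wiring is drawn only once, so paths can meet and reuse it. We stop a path when this happens and charge it the unknown maximum of $U$. This yields an inequality that can be solved for that maximum.

**Proposition 1.** *Under the hypotheses of Theorem 1, the following hold with probability at least $1-NH^3\ell^{12}/n^2$. For every state $S$,*

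$$\tau\min w-10\omega\ \le\ U(S)\ \le\ \tau\max w+10\omega.\tag{6}$$

*For every block $B$ and every class $c$ with at least $n$ triplets,*

$$\Big|\operatorname*{Avg}_{S\in B}U(S)\Big|\le\frac{11\omega}{\sqrt\ell},\qquad\Big|\operatorname*{Avg}_{x\in c}U(\sigma(x))\Big|\le\frac{11\omega}{\sqrt\ell}.\tag{7}$$

**Proof.** If $\omega=0$, then $U=0$. Otherwise scale so that $\omega=1$. Then $|w|\le1$ and $|U|\le1/(1-\alpha)$.

We may assume that the probability bound is positive. Since $N\ge n$, this forces $n>H^3\ell^{12}$, and hence $\ell>24\ln\ell$. As $\ell\ge2$, we obtain

$$n>H^3\ell^{12},\qquad\ell\ge64,\qquad\tau\le\log_2\ell+1\le\min(\ell/9,\sqrt\ell).\tag{8}$$

Put $k=H\ell^2$ and $T=H\ell$. Note that $e^{-\ell}\le n^{-2}$ and $\alpha^TH\le1/\ell$.

*Step 1: revealing a successor.* We reveal the wiring one triplet at a time, using auxiliary randomness independent of $\sigma$. We keep a set of *visited* states, to which every revealed successor is added.

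Suppose that $x$ is next. In the free ensemble let $D=\emptyset$. In the A4 ensemble let $D$ be the set of successors already revealed in the class of $x$. Given the past, $\sigma(x)$ is uniform on $B(x)\setminus D$.

Define a *draw* $y$ as follows. With probability $|D|/|B(x)|$, choose $y$ uniformly in $D$. Otherwise put $y=\sigma(x)$. Given the past, $y$ is uniform on $B(x)$. We say that the draw *collides* if $y$ was visited before. If it does not collide, then $y=\sigma(x)$.

*Step 2: an unbiased estimate of $U(S)$.* Fix $S$ and mark it as visited. We grow a tree in breadth-first order. Each node $v$ has a state $S_v$, a depth $t_v$ and $g_v\ge1$ tokens. Its *mass* is $q_v=g_v/k$. The root has state $S$, depth 0 and $k$ tokens, and it is *open*.

Each open node $v$ of depth less than $T$ is *expanded* as follows.

- Choose disjoint half-open subintervals of $[0,1)$ with lengths $p(x)$, $x\in X(S_v)$.
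- Place the tokens at the points $(i+\xi)/g_v$, $0\le i<g_v$, where $\xi$ is a fresh uniform variable in $[0,1)$. Discard tokens outside the subintervals.
- For each $x$ that receives tokens, reveal $\sigma(x)$ and create a child with that state and those tokens. The child is *stopped* if its draw collides, and open otherwise.

Write $y_v$ for the draw of a node $v$ other than the root. Distinct open nodes have distinct states, so no triplet is revealed twice.

Triplet $x$ receives $g_vp(x)$ tokens on average, and at most $g_v/b+1$. By induction,

$$q_v\le b^{-t_v}+2/k.\tag{9}$$

The masses at any one depth sum to at most 1. Define

$$Y=\sum_{v\text{ expanded}}q_v\alpha^{t_v}w(S_v)+\sum_{v\text{ not expanded}}q_v\alpha^{t_v}U(S_v).$$

Before the first expansion this expression equals $U(S)$. By (2), each expansion preserves its mean given $\sigma$ and the earlier auxiliary variables. The number of expansions is bounded, so

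$$\mathbb E[Y\mid\sigma]=U(S).\tag{10}$$

Also $|Y|\le H$. Indeed, $Y$ is an average over tokens of sums that are bounded, for some $j$, by $\sum_{t<j}\alpha^t+\alpha^j/(1-\alpha)$.

*Step 3: three unlikely events.* First, consider

$$Z=\sum_{v:\ \tau\le t_v<T}q_v\alpha^{t_v}w(y_v),$$

where the sum includes stopped nodes. The mass and depth of a node are known before its draw, and $w$ is centered. Thus $Z$ is a sum of martingale differences. By (9),

$$\sum_{v:\ \tau\le t_v<T}(q_v\alpha^{t_v})^2\le\sum_{t\ge\tau}\alpha^{2t}\Big(b^{-t}+\frac2k\Big)\le\frac2\ell+\frac{2H}k\le\frac3\ell.$$

Theorem 3 gives $\Pr(|Z|\ge5/4)\le2e^{-\ell}$.

Second, put $\lambda=3/\ell^2$. Call a node *light* if $q_v\le\lambda$, and *heavy* otherwise. Let $L$ be the total mass of the light stopped nodes. At most $2kT$ states are ever visited, so each draw collides with conditional probability at most $\rho=2kT/n$. For a light node,

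$$\mathbb E\big[e^{(q_v/\lambda)\mathbf 1\{v\text{ stopped}\}}\mid\text{past}\big]\le1+\rho(e^{q_v/\lambda}-1)\le e^{2\rho q_v/\lambda}.$$

The total mass of all nodes is at most $2T$, and $4\rho T=8H^3\ell^4/n\le1/\ell$ by (8). The corresponding supermartingale therefore gives $\mathbb E\,e^{L/\lambda}\le e^{1/(\ell\lambda)}$. Markov's inequality yields

$$\Pr(L\ge4/\ell)\le e^{-\ell}.\tag{11}$$

Third, by (9) a heavy node has $2^{-t_v}>\ell^{-2}$, so its depth is less than $\ell$. There are thus at most $\ell^3/3$ heavy nodes. When one of them is created, at most $k\ell$ states have been visited. The probability that two heavy nodes are stopped is consequently at most

$$\frac12\Big(\frac{\ell^3}3\Big)^2\Big(\frac{k\ell}n\Big)^2=\frac{H^2\ell^{12}}{18n^2}.$$

Let $F_S$ be the union of these three events. Then

$$\Pr(F_S)\le(3+H^2\ell^{12}/18)/n^2.\tag{12}$$

*Step 4: solving for the maximum.* Outside $F_S$, at most one heavy node is stopped, and its depth is at least 1. Using (8), (9) and $t2^{-t}\le1/2$, we get

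$$\sum_{v\text{ stopped}}q_v\le\frac12+\frac2k+\frac4\ell\le0.6,\qquad\sum_{v\text{ stopped}}q_v\min(t_v,\tau)\le\frac12+\frac{2\tau}k+\frac{4\tau}\ell\le1.\tag{13}$$

Put $\gamma=\max w\in[0,1]$ and $G=\max(0,\max U-\gamma\tau)$. The number $G$ depends only on $\sigma$. We bound the four parts of $Y$ from above.

- The open mass at depth $t$ is at most 1 minus the mass stopped at depths up to $t$. So the expanded nodes of depth less than $\tau$ contribute at most $\gamma\tau-\gamma\sum_{\text{stopped}}q_v\max(\tau-t_v,0)$.
- The other expanded nodes contribute at most $Z+\sum_{\text{stopped}}q_v$, since $S_v=y_v$ at each of them.
- The stopped nodes contribute at most $(\gamma\tau+G)\sum_{\text{stopped}}q_v$.
- The open nodes of depth $T$ contribute at most $1/\ell$.

Adding these and using (13), outside $F_S$ we have

$$Y\le\gamma\tau+Z+\frac1\ell+\sum_{v\text{ stopped}}q_v\big(G+1+\gamma\min(t_v,\tau)\big)\le\gamma\tau+3+0.6\,G.$$

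By (10), it follows that

$$U(S)\le\gamma\tau+3+0.6\,G+H\Pr(F_S\mid\sigma).$$

By (12), Markov's inequality and a union bound, the last term is at most 1 for all $S$, except with probability at most

$$NH(3+H^2\ell^{12}/18)/n^2.\tag{14}$$

For the remaining wirings, maximizing over $S$ gives $G\le4+0.6\,G$. Hence $G\le10$, which is the upper bound in (6). The events $F_S$ are unchanged when $w$ is replaced by $-w$, so the lower bound holds for the same wirings. In particular $\|U\|_\infty\le\tau+10$.

*Step 5: averages.* Repeat the construction with $k$ nodes of depth 0, each carrying one token.

For a block $B$, these nodes come from $k$ independent uniform draws in $B$, which are marked as visited in turn. For a class $c$, choose $k$ distinct triplets of $c$ uniformly, mark their tails as visited, and reveal their successors as in Step 1. This is possible because $k\le n$. In both cases a node is stopped if its draw collides. Now $\mathbb E[Y\mid\sigma]$ is the corresponding average in (7).

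Every node has mass $1/k$ and is light. The bounds $2kT$ and $2T$ of Step 3 remain valid, and so does (11). Let $Z$ now be the sum over all depths less than $T$. Its squared coefficients sum to at most $H/k=\ell^{-2}$, so $\Pr(|Z|\ge\ell^{-1/2})\le2e^{-2\ell}$. Outside an event $F$ of probability at most $3/n^2$,

$$|Y|\le\frac1{\sqrt\ell}+\frac4\ell\big(\|U\|_\infty+1\big)+\frac1\ell.$$

There are at most $2N$ blocks and classes. Except with probability $6NH\ell/n^2$, the inequality $H\Pr(F\mid\sigma)\le1/\ell$ holds for all of them. For such wirings, if (6) also holds, each average has absolute value at most

$$\frac1{\sqrt\ell}+\frac{4\tau+46}\ell\le\frac{11}{\sqrt\ell}.$$

Finally, (14) and $6NH\ell/n^2$ sum to less than $NH^3\ell^{12}/n^2$. □

The second proposition is a standard consequence of expansion. Used alone, it would give an error of order $\delta\ln n$.

**Proposition 2.** *Under the hypotheses of Theorem 2, there is a constant $C$, depending only on the abstract system, with the following property. With probability tending to 1,*

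$$\|(I-\alpha P)^{-1}f\|_\infty\le C\ln n\,\|f\|_\infty$$

*for every centered $f$ and every $\alpha\in[1/2,1)$.*

**Proof.** The constants $C_i$ below depend only on the abstract system. Call a strongly connected component of that system *closed* if no edge leaves it.

Let $K$ be a closed component other than a terminal block. It has at least $2|K|$ edges, so an undirected spanning tree omits at least two of them. Condition on the bijections of the tree edges. Label the states of each block by $1,\dots,n$ so that these bijections preserve labels. Two omitted edges then carry independent uniform permutations $\pi_1,\pi_2$.

Since $2\sqrt3<3.5$, Theorem 4 shows that, with probability tending to 1, every $h\in\mathbb R^n$ with mean $\bar h$ satisfies

$$\sum_i(h(i)-\bar h)^2\le2\sum_{j=1,2}\sum_i\big(h(i)-h(\pi_j(i))\big)^2.$$

Given a function $f$ on the states of $K$, let $h$ be its restriction to one block. Each difference $h(i)-h(\pi_j(i))$ or $f(B,i)-h(i)$ is a signed sum of at most $2|K|$ differences of $f$ along triplets. Each triplet is used a bounded number of times. Hence

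$$\sum_S(f(S)-\bar h)^2\le C_1\sum_S\sum_{x\in X(S)}\big(f(S)-f(\sigma(x))\big)^2,\tag{15}$$

where $S$ runs over the states of $K$.

Let $\bar\mu$ be the stationary law of the abstract walk on $K$. By A4, $\mu(B,i)=\bar\mu(B)/n$ is stationary for $P$. Since $\mu$ is within constant factors of uniform, (15) gives

$$\operatorname{Var}_\mu f\le C_2\langle f,(I-P)f\rangle_\mu.$$

For centered $f$, put $f_t=e^{t(P-I)}f$. Differentiating $\|f_t\|_\mu^2$ gives $\|f_t\|_\mu\le e^{-t/C_2}\|f\|_\mu$. Therefore, on $K$,

$$|f_t|\le\min\big(1,\,C_3\sqrt n\,e^{-t/C_2}\big)\|f\|_\infty.$$

The claim on $K$ follows from $(I-\alpha P)^{-1}f=\int_0^\infty e^{-(1-\alpha)t}f_{\alpha t}\,dt$.

On terminal blocks, $(I-\alpha P)^{-1}f=f$. From any remaining state, the expected time to reach a closed component is at most $C_4$, because the sequence of blocks is the abstract walk. This initial part adds at most $C_4\|f\|_\infty$. □

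## 5. Lower bounds: A single-block system

We test the bounds on a system with one block of $n$ states and $b$ classes, where $b\ge2$ is a fixed integer. The weights are uniform, A1–A4 hold, and $n$ is large. We assume that

$$\ln^2n\le\frac1{1-\alpha}\le n^{1/4}.\tag{16}$$

For a nonempty proper set $A$ of states, pay $\delta$ on the triplets with tail in $A$ and nothing elsewhere. In the proofs we take $\delta=1$. Then $w=\mathbf 1_A-a$ and $\hat V=a/(1-\alpha)$, where $a=|A|/n$.

The value $U(S)$ is the average of $Q^*(x)-Q^*(c(x))$ over $X(S)$. The largest aggregation error is therefore at least $\max U$.

**Proposition 3.** *In this system there are rewards of span $\delta$, fixed before the wiring, such that in the A4 ensemble, with probability tending to 1,*

$$\max_x|Q^*(x)-Q^*(c(x))|\ge\delta\big(\log_b\ln n-O(\ln\ln\tau)\big)=(1-o(1))\,\delta\log_b\ln n.$$

**Proof.** Fix $A$ with $|A|=\lceil n/\tau\rceil$, so that $a\tau\le2$. By (6) and (16), $U\ge-12$ everywhere with probability tending to 1.

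Let $t$ be the largest integer with $b^t\ln(2\tau)\le(\ln n)/4$. Then $t\le\tau$ and $t=\log_b\ln n-O(\ln\ln\tau)$.

Perform $\lfloor\sqrt n\rfloor$ trials, using the draws of Step 1 above. In each trial, choose an unvisited state of $A$, mark it as visited, and reveal its successors down to depth $t-1$. Abandon the trial at the first draw that is not an unvisited state of $A$.

A trial visits fewer than $b^t\le\ln n$ states. Hence at least $n/(2\tau)$ states of $A$ remain unvisited throughout. Given the past, each trial succeeds with probability at least $(2\tau)^{-b^t}\ge n^{-1/4}$. So some trial succeeds with probability tending to 1.

If $S$ is the initial state of a successful trial, then $(P^iw)(S)=1-a$ for all $i<t$. Iterating (2) gives

$$U(S)\ge(1-a)\sum_{i<t}\alpha^i-12\ge t-at-t^2(1-\alpha)-12\ge t-15.\qquad\square$$

**Proposition 4.** *In this system, for every wiring there are rewards of span $\delta$ such that*

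$$\max_x|Q^*(x)-Q^*(c(x))|\ge\delta\big(\tfrac12\log_bn-3\big).$$

**Proof.** Put $t=\lfloor\frac12\log_bn\rfloor$. Fix $S$, and let $A$ consist of the states reachable from $S$ in fewer than $t$ steps. Then $|A|\le\sqrt n$, and (16) gives $\hat V\le1$. Also

$$V^*(S)\ge\sum_{i<t}\alpha^i\ge t-t^2(1-\alpha)\ge t-1.$$

Thus $U(S)\ge t-2$. □

Proposition 3 shows that the leading term of Theorem 2 is optimal, including its constant. Proposition 4 shows that the rewards cannot be allowed to depend on the wiring.

Branching cannot be omitted either. Take one class, $n$ even and $|A|=n/2$. A uniform permutation has a fixed point with probability tending to $1-1/e$, and the error at that point is $\delta/(2(1-\alpha))$.

## 6. Related work

Bounds of order $\delta/(1-\alpha)$ for partitions that preserve transitions appear in Dearden and Boutilier [8]. The underlying equivalence is stochastic bisimulation [10]. Chen et al. [6] adapted this analysis to method blocks and averaging backups, and introduced A4. Theorem 2 bounds the same quantity as their first theorem, in the same norm.

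For partitions that preserve transitions only approximately, the basic tool is the simulation lemma [13]. Lobel and Parr [15] found its exact worst-case form and showed that the classical version is tight to first order. For arbitrary partitions, Tsitsiklis and Van Roy [19] proved the bound $\varepsilon/(1-\alpha)$, which Li and Bertsekas [14] extended to soft aggregation. Amortila, Jiang and Szepesvári [2] showed that, in the worst case, a factor of this order is unavoidable for any off-policy estimator that sees only features. The upper bounds just cited hold for every system and also cover optimal control. Theorem 1 is narrower in both respects, but saves a full horizon factor, up to $\tau+10$, on the systems that it covers.

The closest route to bounds free of the horizon uses mixing properties, as in Ortner [18] and Jiang, Singh and Tewari [12]. Such estimates hold for all rewards at once. By Proposition 4, a bound on the aggregation error obtained in this way cannot in general fall below order $\delta\ln n$. We are not aware of an earlier doubly logarithmic bound.

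### 6.1. Equivalent formulations

A system satisfying A1–A4 is a directed $n$-fold covering of its abstract system. The A4 ensemble is the random lift model of Amit and Linial [1], and the spanning tree reduction in Proposition 2 comes from that theory. Mixing times are known for random lifts [7] and for sparse random digraphs [4].

The proof of Proposition 1 also borrows from earlier work. Revealing a graph along random walks, and treating two collisions as a rare event, go back at least to Broder and Shamir [5]. Bordenave, Caputo and Salez [4] use many walks to obtain statements about a fixed graph. The division of tokens is systematic sampling [16]. Bounding the large coefficients of a random sum by their total, and the others by their squares, follows Montgomery-Smith [17]. What we add is the stopped estimate (10) and the inequality for the maximum in Step 4.

## 7. Conclusion

We studied the aggregation error of an averaging quality function when successors are placed at random inside their blocks. For a fixed branching abstract system satisfying A1–A4, with rewards fixed in advance, the bound $\delta/(1-\alpha)$ improves to $\delta(\log_b\ln n+15)$ for almost every wiring. The leading term cannot be lowered. For sufficiently large blocks, a bound of the same kind holds without A1–A4, with the span of the residual in place of the reward span.

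Two questions remain. We do not know the least power of the horizon that the block size must exceed in Theorem 1. It would also be useful to have a criterion, cheaper than solving (1), that certifies the bound for a given wiring and given rewards.

## Notes

1. In [6] the reward is a function of the pair $(S,S')$, and its span is taken over pairs of state blocks. That span is at least our $\delta$. We attach the reward to the triplet so that it stays fixed when the successor is redrawn.
2. Discount rates $\alpha_B\le\alpha$ that depend on the state block can be written in the form (1). Multiply the weights of the triplets with tail in $B$ by $\alpha_B/\alpha$.
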